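\documentclass{article}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{rmk}[lemma]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}
\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\Pa}{Pa}

\title{Symmetric Data and Asymmetric Causes:\\The Identified Sets of Invariant Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
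We ask what a symmetry of the observed distribution implies about the causal effects behind it. On a causal graph that repeats along an infinite, finitely generated group, the translates of one interventional query form a field of effects. For invariant data with finite alphabets, we classify the sets of fields that the data can leave possible: they are exactly the closed shift-invariant sets. For each group, one graph and one query realize all of them. Stationary data can thus force an effect to alternate, to follow a sinusoid, or to spell out an aperiodic tiling. We then determine which symmetry of the mechanisms survives. Mechanisms can always be chosen symmetric in law, as functions of a hidden context, if and only if the group is amenable. Periodic mechanisms can always approximate the data if and only if every non-empty subshift of finite type has a finite orbit, which is true on $\Z$ and false on $\Z^2$. Both failures occur for strictly positive distributions.
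\end{abstract}

\section{Introduction}

A system governed by the same laws everywhere tends to look the same everywhere. Empirical work usually runs this argument backwards: the records look alike from day to day, so one law is fitted to all days. For causal questions much rests on this step, since it allows an effect inferred at one time to be used at another.

Rabel and Runge \cite{RR} make symmetry the foundation of causal identification. In their models a group acts on the data points, and each mechanism is constant along an orbit. The symmetry of the mechanisms is a premise of their theory, and learning it from data is left open. Observations, however, can at best establish a symmetry of their own distribution. We therefore ask: \emph{if the graph and the observed distribution are symmetric, how can a causal effect vary from site to site?}

Clearly an effect that is not identified \emph{may} vary. The next example shows that symmetric data can also \emph{force} it to vary.

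\begin{figure}[ht]
\centering
\begin{tikzpicture}[o/.style={draw,rounded corners,minimum height=1.7em},h/.style={o,dashed}]
\foreach \t/\e in {0/0,1/1,2/0}{
 \node[h] (U\t) at (4*\t,1.3) {$U_{\t}$};
 \node[o] (a\t) at (4*\t-0.6,0) {$\alpha_{\t}$};
 \node[o] (b\t) at (4*\t+0.6,0) {$\beta_{\t}$};
 \draw[->,thick] (U\t)--(a\t); \draw[->,thick] (U\t)--(b\t);
 \node at (4*\t,-0.75) {$\tau(\t)=\e$};}
\node[o] (w0) at (2,0) {$w_0$}; \node[o] (w1) at (6,0) {$w_1$};
\draw[->,thick] (U0)--(w0); \draw[->,thick] (U1)--(w0);
\draw[->,thick] (U1)--(w1); \draw[->,thick] (U2)--(w1);
\end{tikzpicture}
\caption{Example \ref{ex:alt}. Dashed nodes are hidden. Each solid node also has an observed switch as a parent (not drawn).}
\label{fig:alt}
\end{figure}

\begin{example}[Alternating Effect]\label{ex:alt}
In Fig.\ \ref{fig:alt}, each solid node reports a bit when its switch is on, and $0$ otherwise. Observed IID variables $C_t$, uniform on $\{0,1,2\}$, set the switches. If $(C_t,C_{t+1})=(1,0)$, then $\alpha_t,w_t,\alpha_{t+1}$ are on. If $(C_t,C_{t+1})=(2,0)$, then $\beta_t,w_t,\beta_{t+1}$ are on. Everything else is off. Take the $\alpha_t$ to be independent fair bits, and put $\beta_t=\alpha_t+t$ and $w_t=\alpha_t+\alpha_{t+1}$ modulo $2$. The reported triples are independent and uniform with even (first case) or odd (second case) parity. So the data are stationary.

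In \emph{any} model on this graph that produces these data, the bits that the nodes would report are independent of $C$. Hence both parity relations hold simultaneously, and $a_t=\alpha_t+\beta_t$ satisfies $a_t+a_{t+1}=1$. The graph makes $a_t$ and $a_{t+1}$ independent, so both are deterministic. The effect $\tau(t)=P(\alpha_t\ne\beta_t\mid\Do(\text{both switches on}))$ therefore alternates between $0$ and $1$.
\end{example}

\subsection{Fields of Effects}

In the example two fields $t\mapsto\tau(t)$ fit the data, and the time shift exchanges them. The symmetry acts on the \emph{set} of possible fields without fixing any of its members. We thus treat this identified set as a dynamical system. Invariant mechanisms give a fixed point of it, periodic mechanisms give a finite orbit, and mechanisms driven by a stationary environment give an invariant measure. Our question becomes: which dynamical systems occur?

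\subsection{Contributions and Content}

\textbf{We show that the identified sets of invariant distributions are exactly the closed invariant sets of fields, and that a single graph with fixed finite alphabets produces all of them} (Thm.\ \ref{thm:main}). We also characterize the groups on which the symmetry of the mechanisms can always be restored in law (Thm.\ \ref{thm:amen}), and those on which periodic mechanisms always approximate the data (Thm.\ \ref{thm:per}).

The setting is fixed in \S\ref{sec:models}. Models are constructed as limits in \S\ref{sec:limits}, which yields the positive statements. In \S\ref{sec:enc} we encode constraints on the field in an invariant distribution. The theorems are stated in \S\ref{sec:main}, and all proofs are in the appendix.

We work with distributions and do not study finite samples. Every node is assumed to have finitely many ancestors, as in \cite{RR}; for graphs indexed by all of $\Z$ this excludes autoregressive chains. The exact classification uses distributions with zeros. For strictly positive distributions we prove an approximate version (Cor.\ \ref{cor:pos}).

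\subsection{Related Literature}

The closest result we know is due to William et al.\ \cite{WRB}. They give a permutation-invariant distribution on the triangle network that has a causal explanation but no symmetric one, and they ask in which situations symmetry does pass from observations to explanations. Their example concerns one finite network and involves no interventions. We treat all infinite finitely generated groups and describe every way in which the symmetry of an effect can break.

Periodic graphs with time-dependent mechanisms are studied in \cite{JKS} with regard to graphical point identification, and linear models with periodic mechanisms in \cite{Rei}. Identified sets on finite graphs \cite{BP} are semialgebraic for finite alphabets, because hidden variables can be taken finite \cite{RGW,ZTB}; see \S\ref{sec:iid}. Subshifts also appear in the theory of finitely dependent processes \cite{HL,CT}, and tilings in the translation-invariant marginal problem \cite{WN}. There the constraints apply to the random configuration. Here they apply to the deterministic field of effects.

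Several tools are borrowed. The arrays of \S\ref{sec:limits} are inflations \cite{WSF}, whose completeness on finite graphs is due to \cite{NW}. Lemma \ref{lem:real} adapts the standard proof of the Aldous--Hoover theorem \cite{Ald,Aus,Kal05} so that it respects a group action. In \S\ref{sec:enc}, splitting bits into shares and opening only some of them is an idea from zero-knowledge proofs \cite{BGKW,DFKNS}, and the masks are those of Chaum \cite{Cha}. Aperiodic tile sets are due to Berger \cite{Ber}, and their connection with non-amenability to Block and Weinberger \cite{BW}.

\section{Models and Observations}\label{sec:models}

We keep the symmetry of the graph from \cite[\S2]{RR}, but let the mechanisms differ from node to node.

\subsection{Preliminaries}

Throughout, $\Gamma$ is an infinite group with a finite generating set $S=S^{-1}\not\ni1$. Its elements are called sites, and $v,vs$ are neighbors for $s\in S$. The balls $B_n$ of radius $n$ around $1$ are finite, connected and strictly increasing.

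The group acts on fields $\theta\in\Sigma^\Gamma$ by $(\gamma\theta)_v=\theta_{\gamma^{-1}v}$. For finite $\Sigma$, a \emph{subshift of finite type} (SFT) is a set $\{\theta:(\gamma\theta)|_F\in\mathcal P\text{ for all }\gamma\}$ with $F\subset\Gamma$ finite and $\mathcal P\subset\Sigma^F$. The group is \emph{amenable} if there are finite non-empty sets $F_n$ with $|\gamma F_n\triangle F_n|/|F_n|\to0$ for all $\gamma$ (F{\o}lner sets). All $\Z^d$ are amenable, while free groups of rank at least two are not.

\subsection{Model}

\begin{definition}[$\Gamma$-Graph]
A $\Gamma$-graph is a directed acyclic graph on $I=\Gamma\times V$, with $V$ finite, whose edges are invariant under left multiplication and whose nodes have finitely many ancestors. The nodes in $O=\Gamma\times V_{\rm obs}$ are observed, and each has a finite alphabet depending only on its $V$-coordinate. The other nodes are hidden and have no parents.

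For $i\in O$, let $\Pa(i)$ be its observed parents, and let $L(i)$ consist of $i$ and its hidden parents. A \emph{response} of $i$ is a map from values of $\Pa(i)$ to values of $i$. The responses form a finite set $\mathcal R_i$.
\end{definition}

\begin{definition}[Model]
A model $M$ assigns to each $i\in O$ a measurable mechanism $f_i:[0,1]^{L(i)}\to\mathcal R_i$, considered up to null sets. Given IID uniform noises $(\omega_l)_{l\in I}$, node $i$ applies the response $f_i(\omega_{L(i)})$ to the values of $\Pa(i)$. The resulting distribution of the observed nodes is $P_M$. An intervention replaces some responses by constants.
\end{definition}

\begin{rmk}[Kernels]
Every family of probability kernels on such a graph, with arbitrary standard Borel spaces at the hidden nodes, can be written in this form \cite[Lemma 2.22]{Kal97}. In particular we may store countably many random variables in one noise.
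\end{rmk}

\begin{definition}[Symmetries of Models]
The model $\gamma M$ uses the mechanism $f_i$ at the node $\gamma i$. For a subgroup $H$, we call $M$ \emph{$H$-invariant} if $\gamma M=M$ for all $\gamma\in H$. It is \emph{periodic} if this holds for some $H$ of finite index.

A \emph{random model} is a family $(M_\xi)$ indexed by a probability space $\Xi$, with mechanisms jointly measurable in $(\xi,\omega)$. It is \emph{invariant} if $\Gamma$ acts on $\Xi$, preserving the measure, with $M_{\gamma\xi}=\gamma M_\xi$.
\end{definition}

The $\Gamma$-invariant models are the models of \cite{RR} with regions of applicability $\Gamma\times\{x\}$. The variable $\xi$ is a hidden context in the spirit of \cite[\S4.6]{RR}, except that the group also acts on its values.

\subsection{Explanations and Queries}

\begin{definition}[Explanation]
Let $P$ be a distribution of the observed nodes. A model $M$ \emph{explains} $P$ if $P_M=P$, and $P$ is \emph{compatible} if it has an explanation. For finite $W\subset O$, a \emph{$(W,\varepsilon)$-explanation} is a model for which $P_M$ and $P$ have total variation distance at most $\varepsilon$ on every window $\gamma W$. We call $P$ \emph{strictly positive} if every configuration of finitely many nodes has positive probability.
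\end{definition}

\begin{definition}[Identified Set]
A query consists of an intervention $\Do(x)$ on finitely many observed nodes and an event $A$ depending on finitely many observed nodes. The \emph{effect field} of $M$ and the \emph{identified set} of $P$ are
\[
\tau_M(v)=P_M\big(vA\mid\Do(vx)\big),\qquad
\Id(P)=\{\tau_M: M\text{ explains }P\}\subset[0,1]^\Gamma .
\]
We write $\Id_H(P)$ when only $H$-invariant explanations are admitted.
\end{definition}

Since $P_{\gamma M}=\gamma P_M$ and $\tau_{\gamma M}=\gamma\tau_M$, an invariant $P$ has an invariant identified set.

\section{Limits of Models}\label{sec:limits}

Measurable mechanisms do not form a compact set, and the usual bounds on the sizes of hidden variables need a finite graph. We take limits through a different object.

\subsection{Arrays}

A \emph{response event} $E$ is a condition on the responses of finitely many nodes, and $M(E)$ denotes its probability. Because ancestor sets are finite, all cylinder probabilities of $P_M$ and all values $\tau_M(v)$ have this form.

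\begin{definition}[Array]
An array has an entry $R_i(k)\in\mathcal R_i$ for each $i\in O$ and $k\in\N_0^{L(i)}$. We call $k_l$ the copy number of $l$. A law on arrays is \emph{exchangeable} if it is unchanged when each $k_l$ is replaced by $\pi_l(k_l)$, for arbitrary injections $\pi_l:\N_0\to\N_0$. For a model $M$, let $\lambda_M$ be the law of
\[
R_i(k)=f_i\big((\omega_{l,k_l})_{l\in L(i)}\big),\qquad \omega_{l,n}\text{ IID uniform}.
\]
We write $E^{(n)}$ for the event that the responses $(R_i(n,\dots,n))_{i\in O}$ satisfy $E$.
\end{definition}

Arrays form a countable product of finite sets. Hence the exchangeable laws form a convex set that is compact under weak convergence. It contains every $\lambda_M$, and
\begin{equation}\label{eq:square}
\lambda_M(E^{(0)})=M(E),\qquad\lambda_M(E^{(0)}\cap E^{(1)})=M(E)^2 .
\end{equation}

\begin{lemma}[Realization]\label{lem:real}
For every exchangeable law $\lambda$ there is a random model such that, almost surely, $M_\xi(E)=\lambda(E^{(0)})$ for all response events with $\lambda(E^{(0)}\cap E^{(1)})=\lambda(E^{(0)})^2$. If $\lambda$ is $\Gamma$-invariant, the random model can be chosen invariant.
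\end{lemma}

\subsection{Compactness and Approximation}

\begin{lemma}[Compactness]\label{lem:comp}
Every sequence of models has a subsequence along which $P_{M_n}\to P_M$ weakly and $\tau_{M_n}\to\tau_M$ pointwise, for some model $M$.
\end{lemma}

\begin{cor}[Stability]\label{cor:stab}
Let $P$ be invariant, $F\subset\Gamma$ finite and $\eta>0$. There are $W$ and $\varepsilon>0$ such that, for every $(W,\varepsilon)$-explanation $M$ and every $\gamma$, some $\theta\in\Id(P)$ satisfies $|\tau_M-\theta|<\eta$ on $\gamma F$.
\end{cor}

For approximate explanations, finitely many different mechanisms suffice.

\begin{lemma}[Finite Type]\label{lem:sft}
Let $P$ be invariant and compatible. For all $W$ and $\varepsilon>0$ there are a non-empty SFT and an equivariant map from it to the $(W,\varepsilon)$-explanations of $P$.
\end{lemma}

\section{Encoding in Data}\label{sec:enc}

We need a distribution that certifies that the effect field lies in a given set $K$, yet is the same for all members of $K$. The set may involve infinitely many constraints of unbounded range, while the graph and the alphabets have to stay fixed.

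\subsection{Tests}

We extend a function $\varphi$ on $\{0,1\}^2$ to $[0,1]^2$ by $\varphi(x,y)=\E\,\varphi(a,b)$, where $a,b$ are independent bits with means $x,y$.

\begin{definition}[Test System]
A test system consists of a non-empty set $\mathcal N$ of radii $n\ge1$ and, for each $n\in\mathcal N$, a threshold $t_n\in(0,1]$ and functions $\varphi_{n,g}:\{0,1\}^2\to[0,1]$ for $g\in B_n$. A pair of fields $\theta,\theta'\in[0,1]^\Gamma$ is a \emph{solution} if
\begin{equation}\label{eq:test}
\Phi_{n,\gamma}(\theta,\theta'):=\prod_{g\in B_n}\varphi_{n,g}(\theta_{\gamma g},\theta'_{\gamma g})\ \ge\ t_n
\qquad\text{for all }n\in\mathcal N,\ \gamma\in\Gamma .
\end{equation}
\end{definition}

\begin{lemma}[Tests Suffice]\label{lem:tests}
For every non-empty closed invariant $K\subset[0,1]^\Gamma$ there is a test system whose solutions are exactly the pairs $(\theta,\theta)$ with $\theta\in K$.
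\end{lemma}

\subsection{The Register Graph}

Each site will hold a \emph{secret} $\sigma=(a,b,z,T,\mu)\in\F_2^8$. Here $a,b,z,\mu$ are bits and $T:\{0,1\}^2\to\{0,1\}$ is a table of four bits. The site publishes the \emph{message}
\[
h(\sigma)=\mu+\big(1-T(a,b)\big)z\ \in\F_2 .
\]
The intended roles are as follows. The bits $a,b$ have means $\theta_v,\theta'_v$, the table has mean $\varphi_{n,g}$, and $z$ is fair. Then $(-1)^{(1-T(a,b))z}$ has mean $\varphi_{n,g}(\theta_v,\theta_v')$, so the parity of the messages in a ball measures the product in \eqref{eq:test}. The masks $\mu$ hide everything but this parity, and they lower its bias to exactly $t_n$.

For $w\in\F_2$ and $j\in\F_2^7$, let $\ell_w(j)$ be the unique secret with $(a,b,z,T)=j$ and message $w$.

\begin{definition}[Register Graph]\label{def:graph}
Each site $v$ has hidden nodes $U^a_v,U^b_v,U^z_v,D_v$ and fourteen \emph{registers}, with the following alphabets and access to hidden nodes.
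\begin{center}
\begin{tabular}{lll}
\toprule
registers & alphabet & access\\\midrule
shares $\alpha^x,\beta^x$ for $x\in\{a,b,z\}$ & $\F_2$ & $U^x_v$\\
shares $\alpha^T,\beta^T$ & $\F_2^4$ & $D_u$ for $u\in vB_1$\\
shares $\alpha^\mu,\beta^\mu$ & $\F_2$ & $D_u$ for $u\in vB_1$\\
message $w$ & $\F_2$ & all of the above\\
pointer $p$ & $\F_2^7$ & all of the above\\
lists $\bar\alpha,\bar\beta$ & maps $\F_2^7\to\F_2^8$ & all of the above\\\bottomrule
\end{tabular}
\end{center}
We collect the shares into vectors $\alpha,\beta\in\F_2^8$. The observed nodes at $v$ are:
\begin{enumerate}[label=(\roman*),nosep]
\item a \emph{challenge} $C_v\in\{1,2,3,4\}$ without parents;
\item a \emph{label} $\Lambda_v\in\{0,1\}\times2^S\times2^S$ with parents $D_u$, $u\in vB_1$;
\item for each register $\rho$, a binary \emph{switch} $X^\rho_v$ with parent $C_v$, and a \emph{reading} $Y^\rho_v$ in the alphabet of $\rho$, whose parents are $X^\rho_v$ and the nodes that $\rho$ has access to.
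\end{enumerate}
In addition, each pair $X^\rho_v,Y^\rho_v$ has its own hidden common parent $N^\rho_v$. The query is
\begin{equation}\label{eq:query}
\tau(v)=P\big(Y^{\alpha^a}_v\ne Y^{\beta^a}_v\ \big|\ \Do(X^{\alpha^a}_v=X^{\beta^a}_v=1)\big).
\end{equation}
\end{definition}

The graph depends only on $(\Gamma,S)$, and none of its mechanisms is assumed known.

\subsection{The Reference Distribution}

Fix a test system. Sites cannot coordinate over long distances, so each one picks a test at random. Occasionally a whole ball picks the same test, and the labels show when this has happened.

\begin{definition}[Tickets and Clusters]\label{def:tickets}
Draw IID \emph{tickets} $(n_v,g_v)$ from a fixed law with full support on $\{(n,g):n\in\mathcal N,\ g\in B_n\}$. Site $v$ \emph{chooses} the test $(n_v,vg_v^{-1})$. Neighbors are \emph{linked} if they choose the same test, and the connected components of the links are the \emph{clusters}. A cluster choosing $(n,\gamma)$ lies in $\gamma B_n$; it is \emph{complete} if it equals $\gamma B_n$. With $S_{n,g}=\{s\in S:gs\in B_n\}$, put
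\[
\Lambda_v=\big(\mathbf 1[g_v=1],\ S_{n_v,g_v},\ \{s\in S: v\text{ and }vs\text{ are linked}\}\big).
\]
We call $v$ \emph{satisfied} if its last two entries agree. Let $\Ev_{n,\gamma}$ be the event that $\Lambda_{\gamma g}=(\mathbf 1[g=1],S_{n,g},S_{n,g})$ for all $g\in B_n$.
\end{definition}

\begin{definition}[Reference Distribution]\label{def:ref}
Draw tickets and labels as above. Given the tickets, draw independently:
\begin{enumerate}[label=(\roman*),nosep]
\item for each site a uniform challenge $C_v$, a fair bit $z_v$, and a table $T_v$ with independent entries of means $\varphi_{n_v,g_v}(\cdot,\cdot)$;
\item for each incomplete cluster, a uniform vector of messages $(w_v)$;
\item for each complete cluster of radius $n$, a vector $(w_v)$ that is uniform given its parity, with $\E(-1)^{\sum w_v}=t_n$.
\end{enumerate}
The challenge decides which registers at $v$ are switched on. Their readings are drawn as follows, using fresh independent randomness at each site.
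\begin{center}
\begin{tabular}{cll}
\toprule
$C_v$ & switched on & readings\\\midrule
1 & $w,\bar\alpha,\bar\beta$ & $w=w_v$; $(\bar\alpha,\kappa)$ uniform; $\bar\beta(j)=\bar\alpha(j)+\ell_w(j+\kappa)$\\
2 & $\alpha,\bar\alpha,p$ & $(\bar\alpha,p)$ uniform; $\alpha=\bar\alpha(p)$\\
3 & $\beta,\bar\beta,p$ & $(\bar\beta,p)$ uniform; $\beta=\bar\beta(p)$\\
4 & $\alpha^z,\beta^z,\alpha^T,\beta^T$ & $(\alpha^z,\alpha^T)$ uniform; $\beta^z=\alpha^z+z_v$; $\beta^T=\alpha^T+T_v$\\\bottomrule
\end{tabular}
\end{center}
Here $\kappa\in\F_2^7$ is auxiliary. All other switches and readings are $0$. The law $P$ of the observed nodes is the \emph{reference distribution}. It is invariant by construction.
\end{definition}

\begin{lemma}[Existence]\label{lem:exist}
For every solution $(\theta,\theta')$ there is an explanation $M_{\theta,\theta'}$ of $P$ with effect field $\theta$, and $M_{\gamma\theta,\gamma\theta'}=\gamma M_{\theta,\theta'}$.
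\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
For every explanation $M$ of $P$ there is a field $\theta'$ such that $(\tau_M,\theta')$ is a solution.
\end{lemma}

\section{Queries and Symmetry}\label{sec:main}

\subsection{Classification of Identified Sets}

\begin{thm}\label{thm:main}
Let $\Gamma$ be infinite and finitely generated.
\begin{enumerate}[label=(\alph*)]
\item For every $\Gamma$-graph, every query and every invariant compatible $P$, the set $\Id(P)\subset[0,1]^\Gamma$ is non-empty, invariant and closed in the product topology.
\item On the register graph with the query \eqref{eq:query}, every non-empty closed invariant $K\subset[0,1]^\Gamma$ equals $\Id(P)$ for some invariant $P$. For this $P$ and every subgroup $H$, the set $\Id_H(P)$ consists of the $H$-fixed points of $K$.
\end{enumerate}
\end{thm}

\begin{example}[Forced Fields]
On $\Z$, fix a frequency $\nu$ and let $K$ consist of the fields $t\mapsto\frac12+\frac12\cos(\nu t+\phi)$, $\phi\in\mathbb R$. We obtain a stationary process whose every explanation has a sinusoidal effect, with only the phase left open. If $\nu/\pi$ is irrational, no explanation is periodic. On $\Z^2$ we may take for $K$ the tilings by any tile set that tiles the plane, with the tiles coded as numbers.

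By (a), a trend or a single change point can never be forced. Indeed, the translates of a monotone field on $\Z$ converge to a constant field, which then also fits the data.
\end{example}

\begin{example}[Invariant Mechanisms]\label{ex:cantor}
Assume, as in \cite{RR}, that the mechanisms are $\Gamma$-invariant, so that the effect is a single number. Taking for $K$ a set of constant fields shows that the identified set of this number can be any non-empty closed subset of $[0,1]$, for instance a Cantor set.
\end{example}

The reference distribution never switches on both registers of the query. Up to an arbitrarily small local error, such zeros can be removed.

\begin{cor}[Strictly Positive Data]\label{cor:pos}
Let $K$ be as in Thm.\ \ref{thm:main}(b), $F\subset\Gamma$ finite and $\eta>0$. On the register graph there are a strictly positive invariant $P'$, a window $W$ and $\varepsilon>0$ such that:
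\begin{enumerate}[label=(\roman*),nosep]
\item every $\theta\in K$ is within $\eta$, at all sites, of some field in $\Id(P')$;
\item for every $(W,\varepsilon)$-explanation $M$ of $P'$ and every $\gamma$, the field $\tau_M$ is within $\eta$ of some element of $K$ on $\gamma F$.
\end{enumerate}
\end{cor}

\subsection{Symmetry in Law}

In example \ref{ex:alt}, a coin toss between the two phases restores the symmetry. The next result says when this is possible in general. Almost every \emph{realization} $M_\xi$ has to explain $P$, so the data carry no information about the context.

\begin{thm}\label{thm:amen}
The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Gamma$ is amenable.
\item On every $\Gamma$-graph, every invariant compatible $P$ has an invariant random model $(M_\xi)$ such that $M_\xi$ explains $P$ almost surely.
\end{enumerate}
If (ii) fails, it fails for a strictly positive $P$ on the register graph.
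\end{thm}

\subsection{Periodic Approximation}

\begin{thm}\label{thm:per}
The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item Every non-empty SFT on $\Gamma$ has a finite orbit.
\item On every $\Gamma$-graph, every invariant compatible $P$ has a periodic $(W,\varepsilon)$-explanation for all $W$ and all $\varepsilon>0$.
\end{enumerate}
If (ii) fails, it fails for a strictly positive $P$ on the register graph. In particular, (ii) holds for $\Z$ and fails for $\Z^d$ with $d\ge2$.
\end{thm}

Condition (i) is studied in symbolic dynamics, see \cite{CP}. The theorem separates time series from spatial data. On $\Z$, an aperiodic explanation can be imitated to any accuracy by choosing a long period. On $\Z^2$, there are homogeneous data that every periodic model misses by a fixed margin on some window of a fixed size.

\subsection{Relation to the IID-Case}\label{sec:iid}

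If no edge joins different sites, invariant compatible data are IID and explanations can be chosen separately at each site. For a query within one site we get $\Id(P)=Q^\Gamma$, where $Q$ is the classical identified set, a finite union of closed intervals \cite{RGW,ZTB}. Invariant mechanisms then always exist, and assuming them does not change the possible values of the effect. Thm.\ \ref{thm:main} and example \ref{ex:cantor} show that all of this can fail once hidden causes are shared between neighboring sites, which is the only coupling in the register graph.

\section{Conclusion}

A symmetry of the data makes the set of possible effect fields closed and invariant, and in general it implies nothing more about that set. Invariance of mechanisms is therefore a separate assumption, which symmetric data can contradict. On amenable groups, including all lattices, the weaker assumption of invariance in law never conflicts with invariant compatible data.

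We have not determined which sets occur \emph{exactly} for strictly positive distributions, nor how small a graph can be while still realizing all closed invariant sets. Graphs with infinite ancestor sets also remain open.

\appendix

\section*{Reading Guide}

Sections \ref{apdx:limits} and \ref{apdx:enc} are independent of each other, and \S\ref{apdx:main} combines them. A reader interested only in how a prescribed set $K$ is realized needs only \S\ref{apdx:enc}. Beyond standard measure theory we use three external results, each stated where it is needed: the Lov\'asz local lemma, a characterization of non-amenable groups, and Berger's theorem.

\section{Details on Limits of Models}\label{apdx:limits}

\subsection{Realization}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Let $R$ have law $\lambda$, and let $\mathcal J$ be the family of all subsets of the sets $L(i)$. The \emph{zero set} of the entry $R_i(k)$ is $\{l\in L(i):k_l=0\}\in\mathcal J$. For $J\in\mathcal J$ we write
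\begin{itemize}[nosep]
\item $R^J$ for the entries with zero set $J$,
\item $R^{<J}$ for the entries whose zero set is a proper subset of $J$,
\item $R^{\not\supseteq J}$ for the entries whose zero set does not contain $J$.
\end{itemize}
The context will be $\xi=R^\emptyset$, with the law induced by $\lambda$.

\textbf{Step 1:} For $J\ne\emptyset$, the conditional law of $R^J$ given $R^{\not\supseteq J}$ depends only on $R^{<J}$.

Let $\psi$ be a function of finitely many entries of $R^J$, with all copy numbers at most $n$. For $l\in J$ let $\pi_l$ be the identity. For $l\notin J$ let $\pi_l$ be a bijection from $\N_0$ to $\{1,2,\dots\}$ that fixes $1,\dots,n$. This relabeling fixes the arguments of $\psi$. It sends a position with zero set $J'$ to one with zero set $J'\cap J$, and it maps the positions of $R^{\not\supseteq J}$ bijectively onto those of $R^{<J}$. By exchangeability, $\E[\psi\mid R^{\not\supseteq J}]$ and $\E[\psi\mid R^{<J}]$ have the same distribution, and hence the same $L^2$-norm. Since $R^{<J}$ is part of $R^{\not\supseteq J}$, the second is an orthogonal projection of the first. So they are equal.

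\textbf{Step 2:} Construction of $M_\xi$.

For $J\neq\emptyset$ choose a measurable $G_J$ such that, for uniform $\zeta$, the law of $G_J(y,\zeta)$ is a regular conditional law of $R^J$ given $R^{<J}=y$. Take independent uniform seeds $\zeta_J$, independent of $\xi$, and define recursively
\[
\tilde R^\emptyset=\xi,\qquad\tilde R^J=G_J(\tilde R^{<J},\zeta_J).
\]
List any finite subfamily of $\mathcal J$ that is closed under subsets in order of increasing size. No earlier member contains a later one. By Step 1 and induction along the list, $\tilde R$ and $R$ have the same law on this subfamily. Hence they have the same law.

The entry $\tilde R_i(0,\dots,0)$ belongs to $\tilde R^{L(i)}$, so it is a function of $\xi$ and of the seeds $\zeta_J$ with $\emptyset\ne J\subset L(i)$. Store each $\zeta_J$ in the noise of one member of $J$. Then this entry is a function of $\xi$ and $\omega_{L(i)}$, and we take it as the mechanism of $i$ in $M_\xi$. For every response event,
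\begin{equation}\label{eq:cond}
M_\xi(E)=\lambda(E^{(0)}\mid R^\emptyset=\xi)\quad\text{almost surely}.
\end{equation}

\textbf{Step 3:} Values of the probabilities.

Suppose $\lambda(E^{(0)})=q$ and $\lambda(E^{(0)}\cap E^{(1)})=q^2$. By exchangeability the indicators of the events $E^{(n)}$ have mean $q$ and are pairwise uncorrelated, so their averages converge to $q$ in $L^2$. Let $A$ depend on finitely many entries of $R^\emptyset$. For large $n$, swapping the copy numbers $0$ and $n$ at all nodes fixes $A$, so $\lambda(E^{(0)}\cap A)=\lambda(E^{(n)}\cap A)$. Averaging over $n$ gives $\lambda(E^{(0)}\cap A)=q\lambda(A)$. Thus \eqref{eq:cond} equals $q$ almost surely. There are only countably many response events, which proves the first claim.

\textbf{Step 4:} Invariance.

Suppose $\lambda$ is invariant. Then $\Gamma$ acts on the values of $\xi$ by translation and preserves their law. For a node $l=(g,x)\in J$, let $G_{J,l}$ be the $g$-translate of $G_{g^{-1}J}$: translate the argument by $g^{-1}$, apply $G_{g^{-1}J}$, and translate the result by $g$. By invariance of $\lambda$, each $G_{J,l}$ is a valid choice for $G_J$. By definition, $G_{\gamma J,\gamma l}$ is the $\gamma$-translate of $G_{J,l}$.

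Now let the noise of $l=(g,x)$ hold a uniform seed and a uniform priority for every $J\in\mathcal J$ containing $l$, all independent and indexed by $g^{-1}J$. Compute $\tilde R^J$ with $G_{J,l}$ and the seed of $l$, where $l$ is the member of $J$ with the highest priority for $J$. Ties have probability zero. Conditionally on the priorities this is the construction of Step 2, so \eqref{eq:cond} still holds. The rule commutes with translations, so $M_{\gamma\xi}=\gamma M_\xi$.
\end{proof}

\subsection{Compactness and Approximation}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Pass to a subsequence with $\lambda_{M_n}\to\lambda$. The events in \eqref{eq:square} are cylinder events. Hence $M_n(E)\to\lambda(E^{(0)})$ and $\lambda(E^{(0)}\cap E^{(1)})=\lambda(E^{(0)})^2$ for every response event. By Lemma \ref{lem:real}, almost every $M=M_\xi$ satisfies $M_n(E)\to M(E)$ for all $E$.
\end{proof}

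\begin{proof}[Proof of Cor.\ \ref{cor:stab}]
Suppose not, and let $W_n$ increase to $O$. Then there are $(W_n,1/n)$-explanations $M_n$ for which the claim fails at some $\gamma_n$. Both $P$ and $\Id(P)$ are invariant, so after replacing $M_n$ by $\gamma_n^{-1}M_n$ we may assume $\gamma_n=1$. As $P_{M_n}\to P$, the model $M$ from Lemma \ref{lem:comp} explains $P$. Along the subsequence, $\tau_{M_n}$ converges on $F$ to $\tau_M\in\Id(P)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sft}]
Call a model \emph{$m$-discrete} if it uses each noise only through $\lceil m\omega_l\rceil\in\{1,\dots,m\}$. The mechanisms at one site then range over a finite set $\Sigma_m$, so the $m$-discrete models are the points of $\Sigma_m^\Gamma$. Let $A$ be the finite set consisting of $W$ and its ancestors, and let $d=|A|$. The law on $\gamma W$ depends only on the mechanisms in $\gamma A$. Since $P$ is invariant, the $m$-discrete $(W,\varepsilon)$-explanations form an SFT. We show that it is non-empty for large $m$.

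Let $M$ explain $P$ and draw its array. The entries with copy numbers in $\{1,\dots,m\}$ define a random $m$-discrete model $M'$. For a configuration $x$ on $\gamma W$, the number $P_{M'}(x)$ is an average of $m^d$ indicators, one for each choice of copies on $\gamma A$. Each indicator has mean $P(x)$. Two of them are independent unless they use the same copy of some node, which is the case for at most a fraction $d/m$ of all pairs. So the variance is at most $d/m$. By Chebyshev's inequality, the event that $M'$ errs by more than $\varepsilon$ on $\gamma W$ has probability at most some $q_m$, independent of $\gamma$, with $q_m\to0$.

This event depends only on the noises in $\gamma A$, and $\gamma A$ meets $\gamma'A$ for at most $d^2$ elements $\gamma'$. We use the local lemma \cite[Ch.\ 5]{AS}: if finitely many events each have probability at most $q$, each is mutually independent of all but at most $\Delta$ others, and $\mathrm{e}\,q(\Delta+1)\le1$, then with positive probability none occurs. Fix $m$ with $\mathrm{e}\,q_m(d^2+1)\le1$. Then any finitely many windows are matched by some point of $\Sigma_m^\Gamma$. By compactness, some point matches all of them.
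\end{proof}

\section{Details on the Encoding}\label{apdx:enc}

\subsection{Tests and Clusters}

\begin{proof}[Proof of Lemma \ref{lem:tests}]
We give a countable list of tests. Padding with factors $\varphi\equiv1$ makes their radii positive and distinct.

First take the two single-site tests $\varphi(a,b)=\frac12(1\pm(a-b))$ with threshold $\frac12$. Together they say $\theta=\theta'$. Next, for each $n$ and each rational $c\in[0,1]^{B_n}$, take
\[
\varphi_g(a,b)=\tfrac12\big(1+(a-c_g)(b-c_g)\big)\in[\tfrac38,1].
\]
For $\theta=\theta'$ the product at $\gamma$ equals $\Psi_c(\gamma^{-1}\theta)$, where
\[
\Psi_c(\theta)=2^{-|B_n|}\prod_{g\in B_n}\big(1+(\theta_g-c_g)^2\big).
\]
Use the threshold $t=\min_K\Psi_c\in(0,1]$. Since $K$ is invariant, each of its elements passes all tests.

Let $\theta\notin K$. As $K$ is closed, there are $n$ and $\delta>0$ such that every element of $K$ differs from $\theta$ by at least $2\delta$ somewhere in $B_n$. For every rational $c$ within $\delta$ of $\theta$ on $B_n$, the threshold is therefore at least $2^{-|B_n|}(1+\delta^2)$. But $\Psi_c(\theta)\to2^{-|B_n|}$ as $c\to\theta|_{B_n}$. So $\theta$ fails some test.
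\end{proof}

\begin{lemma}[Reading the Labels]\label{lem:labels}
In Def.\ \ref{def:tickets}, a cluster is complete if and only if all its sites are satisfied. The event $\Ev_{n,\gamma}$ occurs if and only if all sites of $\gamma B_n$ choose $(n,\gamma)$. In particular it has positive probability.
\end{lemma}
\begin{proof}
Only sites of $\gamma B_n$ can choose $(n,\gamma)$. A site making this choice is satisfied exactly if all its neighbors in $\gamma B_n$ make it too. Since the ball is connected, this gives the first claim and the ``if'' part of the second.

Conversely, on $\Ev_{n,\gamma}$ the third entries of the labels show that $\gamma B_n$ is a cluster. Its sites are satisfied, so it equals $\gamma'B_{n'}$, where $(n',\gamma')$ is the test they chose. The first entry of $\Lambda_\gamma$ gives $\gamma'=\gamma$. Then $n'=n$, because the balls are strictly increasing.
\end{proof}

\subsection{Existence}

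\begin{proof}[Proof of Lemma \ref{lem:exist}]
\textbf{Step 1:} The model. All random choices below use separate randomness.

The challenges are uniform and set the switches as in Def.\ \ref{def:ref}. The nodes $U^a_v,U^b_v,U^z_v$ hold bits $a_v,b_v,z_v$ with means $\theta_v,\theta'_v,\frac12$. The node $D_v$ holds the ticket, the table $T_v$ (drawn as in Def.\ \ref{def:ref}), fair bits $r_{v,s}$ for $s\in S$, and all further randomness needed at $v$ unless stated otherwise. The labels are computed from the tickets. Define an offset bit $o_v$ as follows.
\begin{itemize}[nosep]
\item If $v$ is not satisfied, $o_v$ is fair.
\item If $v$ is satisfied and has ticket $(n,1)$, then $\E(-1)^{o_v}=t_n/\Phi_{n,v}(\theta,\theta')$. This number lies in $(0,1]$ because $(\theta,\theta')$ is a solution.
\item Otherwise $o_v=0$.
\end{itemize}
The mask is
\[
\mu_v=o_v+\sum_{s:\ vs\text{ linked to }v}\big(r_{v,s}+r_{vs,s^{-1}}\big).
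\]
This defines the secret $\sigma_v$, and we put $w_v=h(\sigma_v)$.

At each site let $\alpha$ be uniform, with $\alpha^x$ stored in $U^x_v$ for $x\in\{a,b,z\}$, and put $\beta=\alpha+\sigma_v$. Let $\kappa\in\F_2^7$ be uniform and put $p=(a_v,b_v,z_v,T_v)+\kappa$. Let $\bar\alpha(p)=\alpha$, let the other values of $\bar\alpha$ be uniform, and put $\bar\beta(j)=\bar\alpha(j)+\ell_{w_v}(j+\kappa)$. Then $\bar\beta(p)=\alpha+\sigma_v=\beta$. A reading shows its register if its switch is on, and $0$ otherwise.

Every register uses only the hidden nodes allowed in Def.\ \ref{def:graph}. The effect at $v$ is $\Pr(a_v=1)=\theta_v$. The mechanisms at $v$ depend on $v$ only through $(v^{-1}\theta,v^{-1}\theta')$, which gives equivariance. It remains to show that the model explains $P$.

\textbf{Step 2:} The readings given the secrets.

Condition on all tickets, secrets and challenges. The pairs $(\bar\alpha,\kappa)$ are still uniform and independent across sites, because $\alpha$ is uniform. The maps from $(\bar\alpha,\kappa)$ to $(\bar\alpha,p)$ and to $(\bar\beta,p)$ are bijections, so each of these pairs is uniform too. Hence the readings are distributed as in the table of Def.\ \ref{def:ref}. They depend on the secrets only through
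\begin{equation}\label{eq:view}
(w_v)_{v:\,C_v=1}\quad\text{and}\quad(z_v,T_v)_{v:\,C_v=4}.
\end{equation}

\textbf{Step 3:} The law of \eqref{eq:view}.

Condition only on tickets and challenges. Different clusters are then independent, both here and in Def.\ \ref{def:ref}, so fix one cluster. Each of its links carries an independent fair bit that is added at both ends. On a finite connected graph, this linear map is onto the vectors of even parity. So, given all $a,b,z,T,o$, the vector $(w_v)$ is uniform among the vectors of parity
\[
\sum_v\big(o_v+(1-T_v(a_v,b_v))z_v\big).
\]

Suppose some site of the cluster has $C_v\ne1$. Then \eqref{eq:view} contains only a proper subset of its messages. These are independent fair bits, independent of $(z,T)$, and the same is true in Def.\ \ref{def:ref}.

Otherwise \eqref{eq:view} contains all its messages and none of its $(z_v,T_v)$, so we need only compare the laws of the parity. An incomplete cluster has an unsatisfied site by Lemma \ref{lem:labels}, and that site's offset makes the parity fair. On a complete cluster choosing $(n,\gamma)$, independence gives
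\[
\E(-1)^{\sum w_v}=\frac{t_n}{\Phi_{n,\gamma}(\theta,\theta')}\prod_{g\in B_n}\varphi_{n,g}(\theta_{\gamma g},\theta'_{\gamma g})=t_n .
\]
Both cases agree with Def.\ \ref{def:ref}.
\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Let $M$ be any explanation of $P$. Define the value of register $\rho$ at $v$ as the response of $Y^\rho_v$ evaluated at $X^\rho_v=1$. Define $\sigma_v=(a_v,b_v,z_v,T_v,\mu_v)$ as $\alpha_v+\beta_v$, and let $\theta_v,\theta_v'$ be the means of $a_v,b_v$. By \eqref{eq:query}, $\theta=\tau_M$.

\textbf{Step 1:} What the data determine.

Registers and labels do not depend on the noises of the challenge nodes, so they are jointly independent of $C$. A reading equals its register whenever its switch is on, and under $P$ the switches are determined by $C$. Fix challenges on finitely many sites; this event has positive probability. The joint law of the labels and of the registers opened by these challenges thus equals the conditional law of labels and readings under $P$.

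Challenges 1, 2 and 3 show that at each site, almost surely,
\[
h\big(\bar\alpha(j)+\bar\beta(j)\big)=w\ \text{ for all }j,\qquad\bar\alpha(p)=\alpha,\qquad\bar\beta(p)=\beta .
\]
Setting $j=p$ gives
\begin{equation}\label{eq:gate}
w_v=\mu_v+\big(1-T_v(a_v,b_v)\big)z_v\quad\text{almost surely}.
\end{equation}
Challenge 4 shows that each $z_v$ is fair. Now fix a test $(n,\gamma)$ and use Lemma \ref{lem:labels}. Challenge 4 on all of $\gamma B_n$ shows that, given $\Ev_{n,\gamma}$, the tables $T_{\gamma g}$ are independent with means $\varphi_{n,g}$. Challenge 1 on all of $\gamma B_n$ shows that
\begin{equation}\label{eq:bias}
\E\Big[(-1)^{\sum_{v\in\gamma B_n}w_v}\ \Big|\ \Ev_{n,\gamma}\Big]=t_n .
\end{equation}

\textbf{Step 2:} What the graph determines.

The bit $a_v$ depends only on the noises of $U^a_v$ and of the nodes $Y^\rho_v,N^\rho_v$ for $\rho\in\{\alpha^a,\beta^a\}$. The same holds for $b_v$ and $z_v$. The whole family $(\Lambda,T,\mu)$ depends only on the noises of the nodes $D$, of the labels, and of the nodes $Y^\rho,N^\rho$ for shares of $T$ and $\mu$. These sets of noises are pairwise disjoint. Hence all the bits $a_v,b_v,z_v$ and the family $(\Lambda,T,\mu)$ are mutually independent.

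\textbf{Step 3:} The inequality.

For a fixed table $T$, Step 2 and the fairness of $z_v$ give
\[
\E(-1)^{(1-T(a_v,b_v))z_v}=\Pr\big(T(a_v,b_v)=1\big)=T(\theta_v,\theta_v')\ge0 .
\]
Insert \eqref{eq:gate} into \eqref{eq:bias} and condition on $(\Lambda,T,\mu)$. With sums and products over $v\in\gamma B_n$,
\[
t_n=\E\Big[(-1)^{\sum\mu_v}\prod T_v(\theta_v,\theta'_v)\ \Big|\ \Ev_{n,\gamma}\Big]
\le\E\Big[\prod T_v(\theta_v,\theta'_v)\ \Big|\ \Ev_{n,\gamma}\Big]
=\Phi_{n,\gamma}(\theta,\theta').
\]
The last equality uses the conditional law of the tables from Step 1. So $(\theta,\theta')$ is a solution.
\end{proof}

\section{Details on Queries and Symmetry}\label{apdx:main}

\subsection{Identified Sets}

\begin{proof}[Proof of Thm.\ \ref{thm:main}]
\textbf{Part (a):} The set is non-empty by compatibility, and invariant by \S\ref{sec:models}. If $M_n$ explain $P$ and $\tau_{M_n}\to\theta$, then Lemma \ref{lem:comp} gives an explanation with effect field $\theta$. So the set is closed.

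\textbf{Part (b):} Let $P$ be the reference distribution of the test system from Lemma \ref{lem:tests}. Then $K\subset\Id(P)$ by Lemma \ref{lem:exist}, and $\Id(P)\subset K$ by Lemma \ref{lem:rigid}. An $H$-invariant model has an $H$-fixed field. Conversely, if $\theta\in K$ is $H$-fixed, then $M_{\theta,\theta}$ is $H$-invariant by Lemma \ref{lem:exist}.
\end{proof}

\begin{proof}[Proof of Cor.\ \ref{cor:pos}]
Take $P$ from Thm.\ \ref{thm:main}(b). By Cor.\ \ref{cor:stab}, choose $W$ and $\varepsilon$ such that the conclusion of (ii) holds for all $(W,2\varepsilon)$-explanations of $P$. Fix $0<\delta<\min(\eta,1)$ with $\delta|W|\le\varepsilon$.

Obtain $P'$ from $P$ by replacing each label and each pair $(X^\rho_v,Y^\rho_v)$, independently with probability $\delta$, by a uniform value. The challenges are already IID uniform, so $P'$ is strictly positive. It is invariant and within $\delta|W|$ of $P$ on every $\gamma W$. This gives (ii).

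For (i), modify $M_{\theta,\theta}$ accordingly. The label uses its own noise. The node $N^\rho_v$ decides whether its pair is replaced and holds the replacement values; a replaced reading ignores its switch. The modified model explains $P'$. Its effect at $v$ is $(1-\delta)^2\theta_v+\frac12\big(1-(1-\delta)^2\big)$, which is within $\delta$ of $\theta_v$.
\end{proof}

\subsection{Amenability and Periodicity}

\begin{lemma}[Rounding]\label{lem:round}
For every non-empty SFT $K$ there are a strictly positive, invariant and compatible $P'$ on the register graph, a window $W$ and $\varepsilon>0$ with the following property. A fixed Borel map, applied at every site, sends the effect field of every $(W,\varepsilon)$-explanation of $P'$ into $K$.
\end{lemma}
\begin{proof}
Embed the alphabet of $K$ in $[0,1]$, and choose $\eta$ such that distinct symbols are more than $2\eta$ apart. Let $F\ni1$ be a window defining $K$, and apply Cor.\ \ref{cor:pos}. Round each $\tau_M(v)$ to the nearest symbol. On every $\gamma F$ the result agrees with some element of $K$, so it lies in $K$.
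\end{proof}

\begin{proof}[Proof of Thm.\ \ref{thm:amen}]
``(i)$\Rightarrow$(ii)'': Let $M$ explain $P$, let $F_n$ be F{\o}lner sets, and let $\lambda$ be a limit point of $|F_n|^{-1}\sum_{\gamma\in F_n}\lambda_{\gamma M}$. It is exchangeable. It is also invariant, because $\lambda_{\gamma M}=\gamma\lambda_M$. Let $E$ be the response event corresponding to an observed cylinder of $P$-probability $q$. Every $\gamma M$ explains $P$, so \eqref{eq:square} gives $\lambda(E^{(0)})=q$ and $\lambda(E^{(0)}\cap E^{(1)})=q^2$. Lemma \ref{lem:real} now yields an invariant random model that almost surely explains $P$.

``(ii)$\Rightarrow$(i)'': If $\Gamma$ is not amenable, there are a finite set $\Sigma\subset\Gamma$ and a map $\pi:\Gamma\to\Gamma$ with $\pi(v)\in v\Sigma$ under which every point has exactly two preimages \cite[\S4.9]{CC}. Thus
\[
K=\Big\{x\in\Sigma^\Gamma:\ \sum_{g\in\Sigma}\mathbf 1[x_{vg^{-1}}=g]=2\ \text{ for all }v\Big\}
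\]
is a non-empty SFT. It has no invariant probability measure, since taking expectations would give $2=\sum_g\Pr(x_{g^{-1}}=g)=\sum_g\Pr(x_1=g)=1$. Take $P'$ from Lemma \ref{lem:round}. If an invariant random model almost surely explained $P'$, then rounding $\tau_{M_\xi}$ would give a measurable equivariant map with values almost surely in $K$. Its law would be an invariant probability measure on $K$, which is impossible.
\end{proof}

\begin{proof}[Proof of Thm.\ \ref{thm:per}]
``(i)$\Rightarrow$(ii)'': The SFT of Lemma \ref{lem:sft} has a point with finite orbit. Its stabilizer has finite index and fixes the corresponding $(W,\varepsilon)$-explanation.

``(ii)$\Rightarrow$(i)'': Let $K$ be a non-empty SFT, and take $P',W,\varepsilon$ from Lemma \ref{lem:round}. The effect field of a periodic $(W,\varepsilon)$-explanation of $P'$ has a finite orbit, and so does its rounding, which lies in $K$. This uses (ii) only for the strictly positive $P'$.

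Finally, a point of an SFT on $\Z$ contains two disjoint occurrences of some block longer than the defining window. Repeating the stretch from the first occurrence up to the second gives a periodic point, so (i) holds. By Berger's theorem \cite{Ber}, $\Z^2$ has a non-empty SFT without finite orbits. Requiring fields to be constant in the remaining directions gives such an SFT on $\Z^d$ for all $d\ge2$.
\end{proof}

\end{document}
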